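# A Short Proof that the Undesired Equilibria of a Simplex Formation with a Flex Node Are Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Pham, Trinh and Ahn on gradient control of a triangle in the plane, or a tetrahedron in space, with one flex node attached. The theorem concerns realizable desired distances and smooth, strictly convex potentials of the squared distance errors. It states that the desired formation is almost globally asymptotically stable in the following sense: trajectories that stay away from singularities of the control law approach the equilibrium set, the desired set is locally asymptotically stable, and every other equilibrium is unstable. The proof rests on one observation: a displacement of size $O(\sqrt s)$ suffices to multiply all squared distance errors by $1-s$. It needs neither a classification of equilibria nor a formula for the Hessian, and it applies to a simplex in any dimension.

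## I. Introduction

Gradient laws are the standard way to steer single-integrator agents toward prescribed mutual distances. On rigid graphs they stabilize the desired shape locally [2], [3]. They also have undesired equilibria, and the main task in a global analysis is to show that these are unstable.

For the quadratic potential this has been done for the tetrahedron [4], and for degenerate equilibria in every dimension [5]. The corresponding statement in distance geometry is that second-order critical points of the squared stress of $d+1$ points in $\mathbb R^d$ are global minimizers [6], [7]. The shortest argument we know for these results is the rank-deficiency argument of low-rank optimization; see [8] and [7, Sec. 3.6]. One computes the gradient and the Hessian, and shows that the stress matrix vanishes at an equilibrium of full rank. At an equilibrium of lower rank, one shows that the stress matrix is positive semidefinite if the Hessian is, and then deduces optimality from convexity.

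Pham, Trinh and Ahn [1] allow general convex potentials and attach a flex node to the rigid graph by a single edge. Their main result treats a triangle in the plane and a tetrahedron in space. Its proof deals separately with a collapsed flex edge, three degenerate forms of the triangle and eight of the tetrahedron, using force balances and angle inequalities. (We have not been able to consult their later journal article [9].)

The contribution of this paper is a proof of that result with no cases. Every configuration is a copy of the target in which the simplex has been stretched along orthogonal axes and the flex edge along its own direction. Moving each squared stretch factor a fraction $s$ of the way to $1$ removes at least a fraction $s$ of the potential, and moves the agents by only $O(\sqrt s)$. By Taylor's formula, this cannot happen at an undesired equilibrium with a positive semidefinite Hessian. The force balances, the entries of the Hessian and the stress matrix never appear. The same path gives local stability and covers a flex agent that acts as a leader.

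The ingredients of the path are known. Squared edge lengths of simplices form a convex cone [10]. Interpolating squared distances, in twice the dimension, is a familiar device in the Kneser–Poulsen problem [11]. Passing from nearby Gram matrices to nearby factors is used to study local minima in [12]. The stretch factors are singular values of the deformation gradient, which is applied to formation control in [13]. What we add is the use of the square-root bound along this path to obtain instability directly.

Section II fixes the model and the meaning of almost global stability. Section III proves the theorem, and Section IV treats the leader. Section V works through an example, and Section VI concludes. Two appendices, which the main proof does not use, cover flat targets and give a measure-theoretic statement for analytic potentials.

## II. Preliminaries

### A. Graph of the formation

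Let $d\ge2$ and $N=d+1$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is the complete graph on $\{1,\dots,N\}$ together with the *flex node* $N+1$ and the *flex edge* $(N,N+1)$. The two graphs analyzed in [1, Sec. III] are the cases $d=2$ and $d=3$.

Agent $i$ has position $p_i\in\mathbb R^d$ and neighbour set $\mathcal N_i$. We write $p=(p_1,\dots,p_{N+1})$ and $z_{ij}=p_i-p_j$. A configuration is *nondegenerate* if $p_1,\dots,p_N$ are affinely independent and $p_N\ne p_{N+1}$.

### B. The formation control problem

The agents obey $\dot p_i=u_i$. Each edge has a desired length $\bar d_{ij}>0$ and an error $e_{ij}(p)=\|z_{ij}\|^2-\bar d_{ij}^{\,2}$. The goal is to reach
$$\mathcal Q_C=\{p:\ e_{ij}(p)=0\ \text{ for all }(i,j)\in\mathcal E\}.$$

We call the desired distances *feasible* if those among agents $1,\dots,N$ are the edge lengths of a simplex with affinely independent vertices. This is the situation in the proofs of [1], where feasibility is expressed by strict triangle inequalities. For $d=3$, those inequalities alone also admit flat targets, which Appendix A covers, and unrealizable distances, for which $\mathcal Q_C$ is empty and there is nothing to stabilize.

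### C. The gradient control law

Each edge carries a potential $\phi_{ij}$, with the hypotheses of [1].

**Assumption II.1.** On $(-\bar d_{ij}^{\,2},\infty)$, the derivative $g_{ij}=\phi_{ij}'$ is continuously differentiable and strictly increasing. Moreover, $\phi_{ij}(0)=g_{ij}(0)=0$, and $\phi_{ij}$ is analytic near $0$.

Thus $\phi_{ij}$ is convex, is positive away from $0$, and tends to infinity at $+\infty$. Analyticity is used only in the appendices. Counting each edge once, put $V(p)=\frac12\sum_{(i,j)\in\mathcal E}\phi_{ij}(e_{ij}(p))$. The closed loop is
$$\dot p=-\nabla V(p),\qquad\text{that is,}\qquad \dot p_i=-\sum_{j\in\mathcal N_i}g_{ij}(e_{ij})\,z_{ij}.\tag{1}$$

Assumption II.1 does not define (1) at a collision $z_{ij}=0$. If $g_{ij}$ has a finite limit at $-\bar d_{ij}^{\,2}$, we extend $g_{ij}$ and $\phi_{ij}$ by continuity, as [1] does implicitly. Otherwise we delete the configurations with $z_{ij}=0$. Let $\Omega$ be the resulting open state space.

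The gradient $\nabla V$ is differentiable at every point of $\Omega$. At a retained collision this follows from $g(\|z\|^2-\bar d^{\,2})z=g(-\bar d^{\,2})z+o(\|z\|)$. Hence $V$ has a symmetric Hessian and a second-order Taylor expansion at every point of $\Omega$.

A solution is *regular* if it keeps a positive distance from the deleted configurations. Since $V$ does not increase along (1), every solution is regular provided that, at each collision, either $g_{ij}$ stays finite or $\phi_{ij}$ tends to infinity. This includes the two standard potentials $x^2/2$ and $x^2/(x+\bar d^{\,2})$.

Let $\mathcal Q=\{p\in\Omega:\nabla V(p)=0\}$. The set of undesired equilibria is $\mathcal Q_I=\mathcal Q\setminus\mathcal Q_C$, and $V>0$ on it. As in [1], saying that $\mathcal Q_C$ is *almost globally asymptotically stable* refers to three properties:

- **(S1)** Every regular solution exists for all $t\ge0$ and approaches $\mathcal Q$.
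- **(S2)** The set $\mathcal Q_C$ is locally asymptotically stable.
- **(S3)** Every point of $\mathcal Q_I$ is unstable.

The following lemma is the usual Lyapunov argument.

**Lemma II.1.** *Let Assumption II.1 hold and let $\mathcal Q_C\neq\emptyset$. Then (S1) holds. If some neighbourhood of $\mathcal Q_C$ contains no undesired equilibrium, then (S2) holds.*

*Proof.* Along (1) we have $\dot V=-\|\nabla V\|^2$. The centroid is constant, and by translation invariance we may fix it at the origin. The sublevel sets of $V$ are then bounded, because $\mathcal G$ is connected. A regular solution therefore stays in a compact subset of $\Omega$ and exists for all time. The function $\|\nabla V(p(t))\|^2$ is integrable and uniformly continuous, so it tends to zero. This proves (S1).

A small value of $V$ forces every error to be small. Hence, for small $c>0$, the sets $\{V\le c\}$ are compact neighbourhoods of $\mathcal Q_C$ in $\Omega$, and they shrink to $\mathcal Q_C$ as $c\downarrow0$. They are positively invariant, which gives stability. For small $c$ they miss $\mathcal Q_I$, so (S1) gives attraction. ∎

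## III. Stability Analysis of Undesired Equilibria

### A. A path that shrinks all errors

**Lemma III.1.** *Let the desired distances be feasible. From every configuration $p$ there is a path $p(s)$, $0\le s\le1$, with $p(0)=p$, that keeps the flex node fixed and satisfies*
$$e_{ij}(p(s))=(1-s)\,e_{ij}(p)\ \text{ on every edge},\qquad \|p(s)-p\|^2=O(s).\tag{2}$$
*If $p$ is nondegenerate, then $\|p(s)-p\|^2=O(s^2)$.*

*Proof.* Let $q_1,\dots,q_N$ be the vertices of the desired simplex, with $q_N=0$. Since $q_1,\dots,q_d$ form a basis, there is a matrix $A$ with $p_i-p_N=Aq_i$ for all $i\le N$. Take a singular value decomposition $A=U\operatorname{diag}(\sigma_1,\dots,\sigma_d)R$, with $U$ and $R$ orthogonal. Also write $p_N-p_{N+1}=\sigma_0w$, with $\sigma_0\ge0$ and $\|w\|=\bar d_{N,N+1}$. Then
$$p_i=p_{N+1}+\sigma_0w+U\operatorname{diag}(\sigma_1,\dots,\sigma_d)Rq_i,\qquad i=1,\dots,N.\tag{3}$$
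Define $p(s)$ by keeping $p_{N+1}$ and replacing each $\sigma_\ell$ in (3) by
$$\sigma_\ell(s)=\sqrt{(1-s)\sigma_\ell^2+s},\qquad \ell=0,\dots,d.$$

Because $U$ is orthogonal, every squared edge length is a linear function of $\sigma_0^2,\dots,\sigma_d^2$. Hence $e_{ij}(p(s))$ is affine in $s$. It vanishes at $s=1$, where all the factors equal $1$. This proves the identity in (2).

The positions (3) are affine in the factors, and
$$(\sigma_\ell(s)-\sigma_\ell)^2\le|\sigma_\ell(s)^2-\sigma_\ell^2|=s\,|1-\sigma_\ell^2|.$$
This proves the estimate in (2). If $p$ is nondegenerate, every $\sigma_\ell$ is positive, so $p(s)$ is differentiable at $s=0$. This gives the last claim. ∎

### B. A simplex with a flex node

We use Lyapunov's instability theorem [14, Ch. 13, Sec. 1]: if a continuous vector field is differentiable at an equilibrium, and its Jacobian there has an eigenvalue with positive real part, then the equilibrium is unstable.

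**Theorem III.1.** *Let $\mathcal G$ be a simplex with a flex node in $\mathbb R^d$, let the desired distances be feasible, and let Assumption II.1 hold. Then the Hessian of $V$ has a negative eigenvalue at every undesired equilibrium, and $\mathcal Q_C$ is almost globally asymptotically stable under (1) in the sense of (S1)–(S3).*

*Proof.* Let $p^*\in\mathcal Q_I$, and let $H$ be the Hessian at $p^*$. Take the path of Lemma III.1 from $p^*$, and put $\delta(s)=p(s)-p^*$. Convexity and $\phi_{ij}(0)=0$ give $\phi_{ij}((1-s)x)\le(1-s)\phi_{ij}(x)$. By (2), therefore, $V(p(s))\le(1-s)V(p^*)$. Since $\nabla V(p^*)=0$ and $\|\delta(s)\|^2=O(s)$, Taylor's formula yields
$$\tfrac12\,\delta(s)^TH\,\delta(s)+o(s)=V(p(s))-V(p^*)\le-s\,V(p^*).\tag{4}$$

As $V(p^*)>0$, we have $\delta(s)^TH\delta(s)<0$ for small $s>0$. Thus $H$ has a negative eigenvalue. The Jacobian of (1) at $p^*$ is $-H$, so (S3) follows.

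If $p^*$ were nondegenerate, then $\|\delta(s)\|^2=O(s^2)$ and the left side of (4) would be $o(s)$, which is impossible. So the nondegenerate configurations form an open neighbourhood of $\mathcal Q_C$ with no undesired equilibrium. Lemma II.1 now gives (S1) and (S2). ∎

Taking $d=2$ and $d=3$ gives the two theorems of [1, Sec. III].

**Remark III.1.** Properties (S1)–(S3) make no assertion about the measure of the exceptional initial conditions, and [1] does not estimate it. Appendix B shows that this measure is zero for a class of analytic potentials containing both standard examples. We do not claim this additional conclusion under Assumption II.1 alone.

## IV. Formation with the Flex Agent as Leader

Now add an input $v_f$ to the equation of the flex agent:
$$\dot p_i=-\nabla_{p_i}V\quad(i\le N),\qquad \dot p_{N+1}=-\nabla_{p_{N+1}}V+v_f.\tag{5}$$
Two kinds of input are considered in [1, Sec. IV].

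**Assumption IV.1.** The input $v_f(t)$ is bounded, piecewise continuous, and zero after a finite time $T_f$.

**Assumption IV.2.** The input is $v_f=k_f(p_t-p_{N+1})$, for a gain $k_f>0$ and a fixed target point $p_t$.

**Theorem IV.1.** *Let the hypotheses of Theorem III.1 hold.*

- *Under Assumption IV.1, system (5) satisfies (S1). It satisfies (S2) and (S3) from time $T_f$ on.*
- *Under Assumption IV.2, system (5) satisfies (S1)–(S3), with $\mathcal Q$, $\mathcal Q_C$ and $\mathcal Q_I$ each intersected with $\{p_{N+1}=p_t\}$.*

*Proof.* Under Assumption IV.1,
$$\dot V\le-\|\nabla V\|^2+\|\nabla V\|\,\|v_f\|\le\tfrac14\|v_f\|^2,$$
and the centroid has velocity $v_f/(N+1)$. A regular solution therefore stays bounded up to time $T_f$. After that time (5) coincides with (1), and Theorem III.1 applies.

Under Assumption IV.2, system (5) is the gradient flow of
$$V_f=V+\tfrac{k_f}{2}\|p_{N+1}-p_t\|^2.$$
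Summing (5) over all agents cancels the edge forces. Hence its equilibria are exactly the points of $\mathcal Q$ with $p_{N+1}=p_t$. The sublevel sets of $V_f$ are bounded, so the proof of Lemma II.1 applies to $V_f$ without fixing the centroid. The path of Lemma III.1 keeps the flex node fixed, so $V_f=V$ along the path from any equilibrium. Thus (4) holds for $V_f$, and the rest of the proof of Theorem III.1 is unchanged. ∎

## V. Example

Take $d=2$, all desired distances equal to $4$, and $\phi_{ij}(x)=x^2/2$, as in the planar simulation of [1]. The configuration
$$p^*_1=(4/\sqrt3,\,0),\quad p^*_2=(-4/\sqrt3,\,0),\quad p^*_3=(0,0),\quad p^*_4=(0,4)$$
is an undesired equilibrium. Its errors are $e_{12}=16/3$, $e_{13}=e_{23}=-32/3$ and $e_{34}=0$, so $V(p^*)=64$.

With $q_{1,2}=(\pm2,\,2\sqrt3)$ we get $A=\operatorname{diag}(2/\sqrt3,\,0)$ and $\sigma_0=1$. Along the path, agents 3 and 4 stay in place and
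$$p_{1,2}(s)=\Bigl(\pm2\sqrt{(4-s)/3},\ \ 2\sqrt{3s}\Bigr).$$
Hence $V(p(s))=64(1-s)^2$ and $\|\delta(s)\|^2=24s+O(s^2)$. By the equality in (4), the Rayleigh quotient of $H$ at $\delta(s)$ tends to $-32/3$.

## VI. Conclusion

For a simplex with a flex node and realizable distances, all squared distance errors can be reduced by a fraction $s$ with a displacement of order at most $\sqrt s$. Together with convexity of the edge potentials, this shows that every undesired equilibrium is unstable. One argument thus replaces the case analyses in [1], and it holds in every dimension.

## Appendix A. Flat Targets

**Proposition A.1.** *Theorems III.1 and IV.1 remain true if feasibility is weakened to $\mathcal Q_C\ne\emptyset$.*

*Proof.* We first recall a classical bound [15, Ch. X]: for positive semidefinite $X$ and $Y$, the operator norm satisfies $\|X-Y\|^2\le\|X^2-Y^2\|$. Indeed, if $x$ is a unit eigenvector of $X-Y$ with eigenvalue $\mu$, then
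$$|x^T(X^2-Y^2)x|=|\mu|\;x^T(X+Y)x\ge|\mu|\;|x^T(X-Y)x|=\mu^2.$$

Let $Z$ be the square matrix with columns $p_i-p_N$, $i\le d$, and let $\bar Z$ be the same matrix for a point of $\mathcal Q_C$. Put $G(s)=(1-s)Z^TZ+s\bar Z^T\bar Z$. Take a polar decomposition $Z=UG(0)^{1/2}$ with $U$ orthogonal, and set $Z(s)=UG(s)^{1/2}$.

The squared edge lengths of the simplex are linear in $Z(s)^TZ(s)=G(s)$, and the bound above gives $\|Z(s)-Z\|^2=O(s)$. Treating the flex edge as in Lemma III.1, we obtain a path that fixes the flex node and satisfies (2). Hence (4) and (S3) follow as before.

For (S2) we use Łojasiewicz's inequality [16]: near a zero of a nonnegative analytic function $V$, one has $\|\nabla V\|\ge cV^\theta$ for some $c>0$ and $\theta\in(0,1)$. By Assumption II.1, $V$ is analytic near $\mathcal Q_C$. So a neighbourhood of $\mathcal Q_C$ contains no undesired equilibrium, and Lemma II.1 gives (S1) and (S2). The same reasoning applies to $V_f$. ∎

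The last paragraph and Lemma II.1 use no property of the graph except connectedness. They therefore also give (S1) and (S2) for any rigid graph with a flex node and realizable distances, which is the local result that [1] derives from [3].

## Appendix B. Convergence from Almost Every Initial Condition

**Corollary B.1.** *Let Assumption II.1 hold and let $\mathcal Q_C\neq\emptyset$. Suppose that each $\phi_{ij}$ is analytic on $(-\bar d_{ij}^{\,2},\infty)$, and either extends analytically across $-\bar d_{ij}^{\,2}$ or tends to infinity there. Then, for Lebesgue-almost every initial condition, the solution of (1) converges to a point of $\mathcal Q_C$.*

*Proof.* We combine two published facts by the covering argument of [18].

- A gradient trajectory of an analytic function that stays in a compact subset of the domain converges to a single critical point [16].
- Suppose that a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than $1$. Then that point has an open neighbourhood $B$ such that all points whose forward orbits stay in $B$ lie in a $C^1$ disc of positive codimension [17, Thm. III.7].

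Here $V$ is analytic on $\Omega$, and every solution is regular. By the proof of Lemma II.1 and the first fact, every solution converges to a point of $\mathcal Q$.

Let $\Phi$ be the time-one map of (1), which is a diffeomorphism of $\Omega$ onto its image. At $p^*\in\mathcal Q_I$ its derivative is $e^{-H}$. By Theorem III.1 and Proposition A.1, this matrix has an eigenvalue greater than $1$, so the second fact applies. Countably many of the resulting neighbourhoods $B_m$ cover $\mathcal Q_I$. Let $D_m$ be the corresponding discs.

A solution converging to a point of $\mathcal Q_I$ eventually stays in some $B_m$. Its initial condition therefore lies in $\bigcup_{m}\bigcup_{n\ge0}\Phi^{-n}(D_m)$, which is a countable union of null sets. ∎
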